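# Approachability in Gaussian games with many actions: A sharp threshold, a matching algorithm, and Stackelberg variants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated games in which the decision maker has $m$ actions, the adversary has $n$ actions, and the rewards are independent standard Gaussian vectors in $\mathbb R^k$, drawn once before play. Deciding whether the origin is approachable is NP-hard in the worst case. We show that, when $k\to\infty$ and $k=o(n)$, approachability has a sharp threshold at $m=n+c^*\sqrt{nk}$, for an explicit constant $c^*\approx2.41$. If $c^*$ is replaced by any smaller constant, a randomized algorithm finds an excluding strategy with high probability, by solving a bounded number of linear programs. For fixed $k$, we find the limiting probability that a given convex cone is approachable. Finally, if the adversary observes the decision maker's action before moving, the threshold becomes $(k-1)2^n\ln n$, provided that $k\ge2$ and $\ln k=o(n)$.

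*JEL classification:* C73; C63

## 1. Introduction

Two players repeatedly play a finite game with rewards in $\mathbb R^k$. The decision maker, $P_1$, has $m$ actions and wants the average reward to converge to a target set. The adversary, $P_2$, has $n$ actions and wants to prevent this. Blackwell (1956) characterized the convex targets that $P_1$ can approach. Mannor and Tsitsiklis (2009) proved that his condition is NP-hard to check, even for a single point, and that hardness persists when $P_2$ sees the action of $P_1$ before moving. Their hard instances encode Boolean formulas. They do not tell us when a typical game is approachable, or whether an adversary who can win a typical game can also find out how. We answer both questions for Gaussian games in which the number of actions is large compared with the dimension.

Section 2 treats simultaneous actions. Its main result (Theorem 2.7) is that, for $k\to\infty$ and $k=o(n)$, the origin becomes approachable at $m=n+(c^*+o(1))\sqrt{nk}$. Here

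$$c^*=\sqrt{\frac{24\theta_0}{\pi}}\,|\cos\theta_0|+\frac4{\sqrt\pi}\int_{\theta_0}^{\pi}\sqrt{\frac{\theta\sin^3\theta}{\sin\theta-\theta\cos\theta}}\,d\theta\approx2.41,\tag{1}$$

and $\theta_0\approx1.837$ is the root of $\tan\theta=-2\theta$ in $(\pi/2,\pi)$. An efficient algorithm finds an excluding strategy at every constant below $c^*$. At this scale, therefore, there is no range in which such strategies exist but are hard to find. Section 3 shows that the order of moves changes the threshold drastically. For $\ln n\ll k\ll n$, the decision maker needs about $2k$ actions as a follower, about $n$ under simultaneous play, and about $k2^n\ln n$ as a leader.

The closest earlier results concern the cases $n=1$ (Wendel, 1962) and $k=1$ (Cover, 1966), where the question reduces to linear programming. Scalar random games were also studied by Berg and Engel (1998), with the replica method, and by Cosson and Massoulié (2026), who bounded the fluctuations of the value. In general, Blackwell's condition requires maximizing the value of a matrix game over a sphere of directions, which is a nonconvex problem. Our main step is to compute the overlap between the optimal strategies of two correlated Gaussian games. This identifies the maximization with the ground state problem of a particular spherical spin glass, to which we apply the formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). The algorithm adapts the incremental methods of Subag (2021), Montanari (2019) and Sellke (2024).

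## 2. The case of simultaneous actions

### 2.1. Model and preliminaries

When the players choose actions $a\le m$ and $b\le n$, the reward is $M(a,b)\in\mathbb R^k$. The $kmn$ coordinates of $M$ are independent $N(0,1)$ variables, and both players know $M$. A set $D$ is *approachable* if $P_1$ can make the distance from the average reward to $D$ tend to zero almost surely, uniformly over the strategies of $P_2$. It is *excludable* if $P_2$ can, in the same sense, keep this distance eventually above a positive constant.

For an $m\times n$ matrix $G$, let $\operatorname{val}(G)=\max_q\min_pp^\top Gq$, where $p$ and $q$ are mixed actions. Let $M_d$ be the matrix with entries $d^\top M(a,b)$.

**Theorem 2.1** (Blackwell, 1956). *A nonempty closed convex set $D$ is excludable if some unit vector $d$ satisfies $\operatorname{val}(M_d)>\sup_{x\in D}d^\top x$, and is approachable otherwise. In the first case, $P_2$ excludes $D$ by repeating an optimal mixed action of $M_d$.*

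We call a vector or matrix *Gaussian* if its entries are independent $N(0,1)$ variables. Two Gaussian matrices have *correlation $t$* if they are distributed as $G$ and $tG+\sqrt{1-t^2}\,\tilde Z$, with $\tilde Z$ an independent copy of $G$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, also for matrices, and $\|\cdot\|_{\rm op}$ for the operator norm. We write $z=z_+-z_-$ for the decomposition into positive and negative parts, and $S^n_+$ for the set of nonnegative unit vectors in $\mathbb R^n$.

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. In this section we assume that $k=o(n)$. We also assume that $m/n\to1$, except where another range of $m$ is specified.

We use the Gaussian isoperimetric, Poincaré, Sudakov–Fernique and Dudley inequalities (see Boucheron et al., 2013), as well as the following comparison.

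**Theorem 2.2** (Gordon, 1985; in this form, Thrampoulidis et al., 2015). *Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be compact, let $\psi$ be continuous on $\mathcal X\times\mathcal Y$, and let $G,g,h$ be independent and Gaussian. For every $c$,*

$$\mathbf P\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,[y^\top Gx+\psi(x,y)]\le c\Big)\le2\,\mathbf P\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,[\|x\|g^\top y+\|y\|h^\top x+\psi(x,y)]\le c\Big).$$

We next define the covariance function that governs the problem. Let $F(s)=2\mathbf E[\zeta_+\zeta'_+]$, where $\zeta,\zeta'$ are standard normal with correlation $s$. Explicitly,

$$F(-\cos\theta)=f(\theta)/\pi,\qquad f(\theta)=\sin\theta-\theta\cos\theta,\qquad0\le\theta\le\pi.$$

Since $F(1)=1$ and $0\le F'<1$ on $[-1,1)$, for each $t\in[-1,1]$ there is a unique $\rho(t)\in[0,1]$ with

$$\rho(t)=F(t\rho(t)).\tag{2}$$

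We have $\rho(0)=1/\pi$, $\rho(1)=1$, and $\rho(t)<1$ for $t<1$. Define

$$\xi(t)=\int_0^t\rho(u)^2\,du.$$

The Hermite expansion shows that $F$ has nonnegative Taylor coefficients. Iterating (2) from $\rho=0$ therefore gives power series whose coefficients are nonnegative, increase with the iteration, and have sum at most one. Their limit is $\rho$. Thus $\rho$ and $\xi$ are power series with nonnegative coefficients, convergent on $[-1,1]$.

It follows that there is a centered Gaussian process $X$ on the unit sphere of $\mathbb R^k$ with

$$\mathbf E[X_dX_{d'}]=\xi(d^\top d').$$

Since $|\xi'|\le1$, we have $\mathbf E(X_d-X_{d'})^2\le\|d-d'\|^2$. Hence $X$ has a continuous version, and $\mathbf E\max_dX_d\le\sqrt k$.

### 2.2. A single matrix game

Almost surely, a Gaussian matrix $G$ has a unique optimal pair $(p,q)$. This pair is strictly complementary and its two supports have equal size. Put

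$$V(G)=\frac{\sqrt{mn}}\pi\operatorname{val}(G),\qquad W(G)=\frac{\sqrt{mn}}\pi\,pq^\top,$$

with any measurable choice of an optimal pair at exceptional matrices. The function $V$ is Lipschitz, its gradient is $W$ almost everywhere, and $\|W\|\le\sqrt{mn}$. Let

$$\mu_0=\frac{\sqrt n-\sqrt m}{\sqrt2}=-(1+o(1))\frac{m-n}{\sqrt{8n}}.$$

**Lemma 2.1.** *For every $\varepsilon>0$ there is a constant $C$ such that $\mathbf P(|V(G)-\mu_0|\ge\varepsilon|\mu_0|+C)\le\varepsilon$ for large $n$. In particular, $V(G)=o_P(\sqrt n)$.*

**Proof.** Let $u=\mu_0+\varepsilon|\mu_0|+C=o(\sqrt n)$ and $\psi(x,y)=\pi u\|x\|_1\|y\|_1/\sqrt{mn}$. If $V(G)\ge u$, then taking $x=q/\|q\|$ shows that

$$\min_{x\in S^n_+}\max_{y\in S^m_+}[-y^\top Gx+\psi(x,y)]\le0.$$

By Theorem 2.2, we may replace $-y^\top Gx$ by $g^\top y-h^\top x$, at the cost of a factor of two in probability.

Choose $y=g_+/\|g_+\|$, for which $\|y\|_1=(1+o_P(1))\sqrt{m/\pi}$. The new min-max is then at least $\|g_+\|-\|(h-z\mathbf1)_+\|$, where $z=(1+o_P(1))u\sqrt{\pi/n}$ tends to zero. The derivative of $\|(h-z\mathbf 1)_+\|$ with respect to $z$ is

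$$-\frac{\|(h-z\mathbf 1)_+\|_1}{\|(h-z\mathbf1)_+\|}=-(1+o_P(1))\sqrt{n/\pi},$$

uniformly on intervals shrinking to zero. Also, $\|g_+\|=\sqrt{m/2}+O_P(1)$ and $\|h_+\|=\sqrt{n/2}+O_P(1)$. The min-max is therefore at least $-\mu_0+(1+o_P(1))u+O_P(1)$. For large $C$, this is positive with probability at least $1-\varepsilon/4$. The lower tail follows by applying the same argument to $-G^\top$. $\square$

We call $G$ *$(\varepsilon,\eta)$-stable* if the following holds. Whenever $\|H\|_{\rm op}\le\eta\sqrt n$, all optimal pairs $(p,q)$ of $G$ and $(p',q')$ of $G+H$ satisfy

$$\big|\sqrt{n/\pi}\,\|q'\|-1\big|\le\varepsilon,\qquad\sqrt{n/\pi}\,\|q'-q\|\le\varepsilon,$$

and the same inequalities hold for $p,p'$, with $m$ in place of $n$. In that case $\|W(G+H)\|=1+O(\varepsilon)$ and $\|W(G+H)-W(G)\|=O(\varepsilon)$.

**Lemma 2.2.** *For every $\varepsilon>0$ there are $\eta,c>0$ such that, for large $n$, a Gaussian matrix is $(\varepsilon,\eta)$-stable with probability at least $1-e^{-cn}$.*

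**Proof.** Call $x\in S^n_+$ an *$\eta$-solution* of $G$ if $\|(Gx)_-\|\le\eta\sqrt n$. This implies that $-y^\top Gx\le\eta\sqrt n$ for all $y\in S^m_+$.

Fix a small $\delta>0$, and let $\mathcal X$ be the set of $x\in S^n_+$ with $|\sqrt{\pi/n}\,\|x\|_1-1|\ge\delta$. W.h.p., every point of $\mathcal X$ is at distance at least $\delta/2$ from $h_+/\|h_+\|$. Consequently, w.h.p.,

$$\min_{x\in\mathcal X}\max_{y\in S^m_+}(g^\top y-h^\top x)\ge\|g_+\|-(1-\delta^2/8)\|h_+\|>\delta^2\sqrt n/12.$$

Let $\eta_0=\delta^2/24$. By Theorem 2.2, w.h.p. every $2\eta_0$-solution satisfies

$$(1-\delta)\sqrt{n/\pi}\le\|x\|_1\le(1+\delta)\sqrt{n/\pi}.\tag{3}$$

If $x,x'$ are $\eta_0$-solutions, then $(x+x')/\|x+x'\|$ is a $2\eta_0$-solution. Since $\|x+x'\|_1=\|x\|_1+\|x'\|_1$, (3) gives $\|x+x'\|\ge2(1-\delta)/(1+\delta)$. Therefore

$$\|x-x'\|=O(\sqrt\delta).\tag{4}$$

The same conclusions hold for $-G^\top$.

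By Lemma 2.1, w.h.p. $q/\|q\|$ and $p/\|p\|$ are $\eta_0$-solutions of $G$ and $-G^\top$, respectively. By (3), $\|p\|,\|q\|\le2/\sqrt n$. Now let $\eta=\eta_0/7$ and $\|H\|_{\rm op}\le\eta\sqrt n$. By symmetry, we may assume that $v'=\operatorname{val}(G+H)\ge0$. Then $q'/\|q'\|$ is an $\eta$-solution of $G$, so $\|q'\|\le2/\sqrt n$ and

$$v'\le p^\top(G+H)q'\le\operatorname{val}(G)+4\eta/\sqrt n.$$

It follows that $\|(G^\top p')_+\|/\|p'\|\le\eta\sqrt n+v'\sqrt{mn}\le6\eta\sqrt n$. Thus $p'/\|p'\|$ is an $\eta_0$-solution of $-G^\top$. For small $\delta$, (3) and (4) now show that $G$ is $(\varepsilon/2,\eta)$-stable w.h.p.

Every matrix within Euclidean distance $\eta\sqrt n/2$ of an $(\varepsilon/2,\eta)$-stable matrix is $(\varepsilon,\eta/2)$-stable. The isoperimetric inequality gives the exponential bound. $\square$

Let $\mu=\mathbf EV(G)$. Lemma 2.2 and the Poincaré inequality give $\operatorname{Var}V(G)\le1+o(1)$. Combining this with Lemma 2.1, we obtain

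$$\mu=-\frac{m-n}{\sqrt{8n}}+o(\sqrt k)\qquad\text{if }k\to\infty\text{ and }m-n=O(\sqrt{nk}).\tag{5}$$

### 2.3. Two correlated matrix games

To compare two games, we condition on the solution of one and apply Theorem 2.2 to the other. Celentano and Montanari (2024) used such a conditional comparison for pairs of regression problems. We carry out the conditioning by planting a solution, in the spirit of Achlioptas and Coja-Oghlan (2008).

Let $g\in\mathbb R^m$, $h\in\mathbb R^n$ and $Z\in\mathbb R^{m\times n}$ be independent and Gaussian. Put $\hat p=g_-/\|g_-\|$ and $\hat q=h_+/\|h_+\|$, ignoring the exponentially unlikely event that a denominator vanishes. Let $P$ and $Q$ be the orthogonal projections onto $\hat p^\perp$ and $\hat q^\perp$. The *planted matrix* is

$$G^{\rm pl}=PZQ+g_+\hat q^\top-\hat p\,h_-^\top.$$

It satisfies $G^{\rm pl}\hat q\ge0$ and $\hat p^\top G^{\rm pl}\le0$. Its value is therefore zero, and $\hat p,\hat q$ are proportional to optimal mixed actions.

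**Lemma 2.3.** *Let $G$ be Gaussian, let $G^\circ=G-\operatorname{val}(G)\mathbf1\mathbf1^\top$, and let $\tilde Z$ be a Gaussian matrix independent of everything else. If $\mathbf P((G^{\rm pl},\hat q,\tilde Z)\in\mathcal A_n)\le e^{-cn}$ for some $c>0$, then $\mathbf P((G^\circ,q/\|q\|,\tilde Z)\in\mathcal A_n)\to0$.*

**Proof.** Let $\varphi$ be the density of $G$. With $w=\sqrt{mn}\operatorname{val}(G)$ and $z=\mathbf1^\top G\mathbf1/\sqrt{mn}$, we have $\varphi(G)=\varphi(G^\circ)e^{w^2/2-wz}$. By Lemma 2.1, there is a sequence $\lambda_n=o(\sqrt n)$ such that $|w|,|z|\le\lambda_n$ w.h.p.

The matrix $G^\circ$ lies on the hypersurface of games with value zero. The unit normal there is $\hat p\hat q^\top$, where $\hat p,\hat q$ are the optimal mixed actions scaled to unit length. The map $(G^\circ,v)\mapsto G^\circ+v\mathbf1\mathbf1^\top$ thus has Jacobian $\|\hat p\|_1\|\hat q\|_1\le\sqrt{mn}$. Hence the probability in question is at most $o(1)+e^{o(n)}\Sigma$, where $\Sigma$ is the surface integral of $\varphi\,1_{\mathcal A_n}$ over the hypersurface, averaged over $\tilde Z$.

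Consider the part of the hypersurface on which the supports are $I,J$, with $|I|=|J|=r$. Given $\hat p,\hat q$, the matrix ranges over the subspace

$$(\hat p^\perp\otimes\hat q^\perp)\oplus(\mathbb R^{I^c}\otimes\hat q)\oplus(\hat p\otimes\mathbb R^{J^c}),$$

subject to the second component being positive and the third negative. This subspace has codimension $2r-1$.

Let $B$ be the $I\times J$ block, viewed as an $(r-1)\times(r-1)$ matrix between the complements of $\hat q$ in $\mathbb R^J$ and of $\hat p$ in $\mathbb R^I$. Variations $d\hat q$ and $d\hat p$ move the matrix orthogonally to the subspace, by $-(B\,d\hat q)\hat q^\top$ and $-\hat p(B^\top d\hat p)^\top$. The surface measure is therefore $(\det B)^2\,d\hat p\,d\hat q$ times Lebesgue measure on the subspace.

On the same supports, the planted law is $d\hat p\,d\hat q/\omega_r^2$ times the standard Gaussian measure on the subspace, under the same sign restrictions. Here $\omega_r$ is the area of the unit sphere in $\mathbb R^r$. Consequently,

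$$\Sigma=\mathbf E^{\rm pl}\Big[1_{\mathcal A_n}1_{\{|I|=|J|\}}\,c_r\frac{(\det B)^2}{(r-1)!}\Big],\qquad c_r=\frac{\omega_r^2\,(r-1)!}{(2\pi)^{r-1/2}}=\frac{2\sqrt2\,\Gamma(\frac{r+1}2)}{\Gamma(\frac r2)}\le2\sqrt r.$$

In the planted model, given $g$ and $h$, the variable $(\det B)^2$ is a product of independent chi-square variables with $1,\dots,r-1$ degrees of freedom. Its second moment is $((r-1)!)^2\,r(r+1)/2$. The Cauchy–Schwarz inequality gives $\Sigma\le2n^{3/2}e^{-cn/2}$. $\square$

**Theorem 2.3.** *For every $\varepsilon>0$ there is $c>0$ such that, for large $n$ and all $t\in[-1,1]$, Gaussian matrices $G,G'$ with correlation $t$ satisfy*

$$\mathbf P\big(|\langle W(G),W(G')\rangle-\rho(t)^2|>\varepsilon\big)\le e^{-cn}.$$

**Proof.** First fix $t<1$. Write $\rho=\rho(t)$, $s=t\rho$, $\sigma=\sqrt{1-\rho^2}>0$, and $\bar t=\sqrt{1-t^2}$. Let

$$\tilde G=tG^{\rm pl}+\bar t\tilde Z,\qquad\mathcal X=\{x\in S^n_+:|\hat q^\top x-\rho|\ge\varepsilon\}.$$

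We claim that, for some $\eta>0$, the probability that $\tilde G$ has an $\eta$-solution in $\mathcal X$ is exponentially small.

Decomposing $\tilde Z$ along $\hat p$ and $\hat q$, we can write

$$\tilde G=PZ'Q+u\hat q^\top+\hat pw^\top+\zeta\hat p\hat q^\top,\qquad u=tg_++\bar tg',\quad w=-th_-+\bar th'.$$

Here $Z',g,h,g',h'$ are independent and Gaussian. The scalar $\zeta$ is centered normal with variance at most $3$, and $Z'$ is independent of all the other variables.

We apply Theorem 2.2 to $Z'$, conditionally on the other variables. This is permitted because $Q$ and $P$ are one-to-one on $S^n_+$ and $S^m_+$. It replaces $y^\top\tilde Gx$ by

$$A(x,y)=\|Qx\|\,g''^\top Py+\|Py\|\,h''^\top Qx+(u^\top y)(\hat q^\top x)+(\hat p^\top y)(w^\top x)+\zeta(\hat p^\top y)(\hat q^\top x),$$

where $g'',h''$ are new Gaussian vectors. It suffices to find $y^*\in S^m_+$ such that, outside an event of exponentially small probability, $A(x,y^*)<-\eta\sqrt n$ for all $x\in\mathcal X$.

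Define

$$\gamma=\rho(tg+\bar tg')+\sigma g'',\qquad\chi=\rho(th+\bar th')+\sigma h'',\qquad y^*=\frac{\gamma_-}{\|\gamma_-\|},\qquad x^*=\frac{\chi_+}{\|\chi_+\|}.$$

The vectors $\gamma$ and $\chi$ are Gaussian, and have correlation $s$ with $g$ and $h$, respectively. Let $\nu=\sqrt{n/2}$. We write $\approx$ when, for every $\delta>0$, the difference is at most $\delta$ outside an event of exponentially small probability, uniformly in $x$.

Bernstein's inequality and the identity $F(s)=\rho$ give

$$\hat p^\top y^*\approx\hat q^\top x^*\approx\rho,\qquad\|Py^*\|\approx\|Qx^*\|\approx\sigma,\qquad\frac{g''^\top y^*}\nu\approx-\sigma,\qquad\frac{u^\top y^*}\nu\approx s-\rho.$$

For the last relation, write $u=(tg+\bar tg')+tg_-$. The variables $g''^\top\hat p$, $h''^\top\hat q$ and $\zeta$ are negligible after division by $\nu$. Since $\rho w+\sigma h''=\chi-sh_+$, we obtain

$$A(x,y^*)/\nu\approx\chi^\top x/\nu-\sigma\|Qx\|-\rho\,\hat q^\top x.$$

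Substituting $\chi=\chi_+-\chi_-$, and using $\|\chi_+\|/\nu\approx1$, yields

$$-\frac{A(x,y^*)}\nu\approx\frac{\chi_-^\top x}\nu+\Big(\|Qx^*\|\,\|Qx\|-(Qx^*)^\top Qx\Big).\tag{6}$$

Both terms on the right are nonnegative. Suppose that their sum is at most $3\eta$, and put $\alpha=\|Qx\|/\|Qx^*\|\le2/\sigma$. Then $\|Qx-\alpha Qx^*\|^2\le6\alpha\eta$. Hence $x=\alpha x^*+\beta\hat q+O(\sqrt\eta)$ for some $\beta$, with constants that depend only on $t$.

Now $\chi_-^\top x^*=0$, whereas $\chi_-^\top\hat q/\nu\approx F(-s)>0$. The first term of (6) therefore forces $\beta=O(\sqrt\eta)$. Since $x$ and $x^*$ are unit vectors, $\|x-x^*\|=O(\sqrt\eta)$. For small $\eta$ this is incompatible with $x\in\mathcal X$, which proves the claim.

By Lemma 2.3, w.h.p. every $\eta$-solution $x$ of $tG^\circ+\bar t\tilde Z$ satisfies $|q^\top x/\|q\|-\rho|<\varepsilon$. Lemma 2.1, applied to both $G$ and $G'=tG+\bar t\tilde Z$, shows that w.h.p. $q'/\|q'\|$ is such a solution, where $q'$ is optimal for $G'$. The same reasoning applies to $p$ and $p'$. Together with Lemma 2.2, this gives $\langle W(G),W(G')\rangle\to\rho(t)^2$ in probability. For $t=1$, that conclusion follows directly from Lemma 2.2.

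It remains to make the estimate exponential and uniform in $t$. Fix $t$, and take $\eta$ from Lemma 2.2. Consider the pairs $(G,\tilde Z)$ for which both operator norms are at most $3\sqrt n$, both $G$ and $G'$ are $(\varepsilon,\eta)$-stable, and the inner product is within $\varepsilon$ of $\rho(t)^2$. For large $n$, these pairs have probability at least $1/2$.

By stability and the continuity of $\rho$, the estimate holds with error $O(\varepsilon)$ for every pair within distance $\eta\sqrt n/2$ of this set, and for every correlation in a fixed neighborhood of $t$. The isoperimetric inequality and the compactness of $[-1,1]$ complete the proof. $\square$

### 2.4. Gaussian approximation of Blackwell's condition

Put $Y_d=V(M_d)-\mu$. We compare $Y$ with $X$ by interpolation, following Chatterjee (2005) and Nourdin et al. (2014).

**Theorem 2.4.** *Suppose that $m/n\to1$ and $k=o(n)$. Let $K$ be a nonempty closed set of unit vectors in $\mathbb R^k$, possibly depending on $n$. For every smooth $\psi$ that is bounded together with its first two derivatives,*

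$$\mathbf E\,\psi\Big(k^{-1/2}\max_{d\in K}Y_d\Big)-\mathbf E\,\psi\Big(k^{-1/2}\max_{d\in K}X_d\Big)\to0.$$

**Proof.** We first reduce to a finite set. A standard covering argument gives $\max_{\|d\|=1}\|M_d\|_{\rm op}\le C\sqrt n$ w.h.p. Apply Lemma 2.2 at the $e^{O(k)}$ points of a covering of the sphere with small constant radius. It follows that the event $\mathcal E=\{\|W(M_d)\|\le2\text{ for all unit }d\}$ holds w.h.p.

Let $d(\alpha)$ be a great circle with unit speed. The derivative of $Y_{d(\alpha)}$ is $\langle W(M_{d(\alpha)}),M_{\dot d(\alpha)}\rangle$, and the matrices $M_{d(\alpha)}$ and $M_{\dot d(\alpha)}$ are independent. On $\mathcal E$ we may replace $W$ by $W1_{\{\|W\|\le2\}}$. If $d,d'$ make an angle $\alpha$, Jensen's inequality gives

$$\mathbf E\big[e^{\lambda(Y_d-Y_{d'})}1_{\mathcal E}\big]\le e^{2\lambda^2\alpha^2}\qquad\text{for all }\lambda.$$

By Dudley's inequality,

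$$\mathbf E\Big[1_{\mathcal E}\sup_{\|d-d'\|\le\delta}|Y_d-Y_{d'}|\Big]\le C\delta\sqrt{k\ln(3/\delta)}.$$

The same bound holds for $X$. It therefore suffices to prove the theorem with $K$ replaced by a $\delta$-covering $\mathcal C\subset K$, where $\delta$ is fixed and $|\mathcal C|\le(3/\delta)^k$.

Let $M^u=uM+\sqrt{1-u^2}\,M'$, where $M'$ is an independent copy of $M$. For Lipschitz functions $\phi_1,\phi_2$, the Gaussian covariance identity states that

$$\operatorname{Cov}(\phi_1(M),\phi_2(M))=\int_0^1\mathbf E\langle\nabla\phi_1(M),\nabla\phi_2(M^u)\rangle\,du.$$

For smooth Lipschitz $\Phi:\mathbb R^{\mathcal C}\to\mathbb R$, it gives $\mathbf E[Y_d\Phi(Y)]=\sum_{d'}\mathbf E[\Gamma_{dd'}\,\partial_{d'}\Phi(Y)]$, where

$$\Gamma_{dd'}=d^\top d'\int_0^1\langle W(M^u_d),W(M_{d'})\rangle\,du.$$

The two matrices in the integrand have correlation $u\,d^\top d'$, and $t\int_0^1\rho(ut)^2du=\xi(t)$. Since $|\mathcal C|^2=e^{o(n)}$ and $\|W\|\le\sqrt{mn}$, Theorem 2.3 and a union bound for each $u$ give

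$$\varepsilon_n:=\mathbf E\max_{d,d'\in\mathcal C}|\Gamma_{dd'}-\xi(d^\top d')|\to0.$$

Take $X$ independent of $Y$. Differentiating $\mathbf E\Phi(\sqrt\tau\,Y+\sqrt{1-\tau}\,X)$ in $\tau$ and integrating by parts, we get

$$|\mathbf E\Phi(Y)-\mathbf E\Phi(X)|\le\frac{\varepsilon_n}2\sup_z\sum_{d,d'}|\partial_d\partial_{d'}\Phi(z)|.$$

Choose $\Phi(z)=\psi\big((\lambda k)^{-1}\ln\sum_de^{\lambda\sqrt k\,z_d}\big)$, with $\lambda\ge1$. The sum of second derivatives is $O(\lambda)$. The argument of $\psi$ is within $\ln(3/\delta)/\lambda$ of $k^{-1/2}\max_dz_d$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves the result. $\square$

**Corollary 2.1.** *Let $D\ne\mathbb R^k$ be a closed convex cone, and let $K$ be the set of unit vectors $d$ with $d^\top x\le0$ for all $x\in D$.*

(a) *If $k$ and $D$ are fixed and $(m-n)/\sqrt n\to z$, then the probability that $D$ is approachable converges to $\mathbf P(\max_KX\le z/\sqrt8)$.*

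(b) *Suppose that $k\to\infty$ and $k=o(n)$. Let $m_D=n+\sqrt{8n}\,\mathbf E\max_KX$, and fix $\varepsilon>0$. Then $D$ is approachable w.h.p. if $m\ge m_D+\varepsilon\sqrt{nk}$, and excludable w.h.p. if $m\le m_D-\varepsilon\sqrt{nk}$.*

**Proof.** By Theorem 2.1, $D$ is approachable if and only if $\max_KY\le-\mu$.

(a) The substitution $t=s/F(s)$ gives $\xi(1)=\pi^{-1}\int_0^1\sqrt{1-s^2}\,ds=1/4$. Theorem 2.4, applied to a single direction, shows that $V(G)-\mu$ converges in law to $N(0,1/4)$. By Cover (1966),

$$\mathbf P(\operatorname{val}(G)>0)=\mathbf P(\mathrm{Bin}(m+n-1,1/2)\ge m),$$

which tends to $\mathbf P(N(0,1)>z/\sqrt2)$. Hence $\mu\to-z/\sqrt8$. The maximum of a continuous Gaussian process with positive variance on a compact set has no atoms (Ylvisaker, 1968), so Theorem 2.4 gives the result.

(b) Adding actions for $P_1$ preserves approachability, so we may assume that $m-n=O(\sqrt{nk})$. Gaussian concentration gives $\max_KX=\mathbf E\max_KX+O_P(1)$, and the mean lies in $[0,\sqrt k]$. By Theorem 2.4, $\max_KY=\mathbf E\max_KX+o_P(\sqrt k)$. Now use (5). $\square$

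### 2.5. An algorithm for the adversary

From now on the target is $\{0\}$. We parametrize $t\in[0,1]$ by $t\rho(t)=-\cos\theta$, with $\theta\in[\pi/2,\pi]$. Writing $f=f(\theta)$, we have

$$t=-\frac{\pi\cos\theta}f,\qquad\frac{dt}{d\theta}=\frac{\pi\sin^2\theta}{f^2},\qquad\xi'(t)=\frac{f^2}{\pi^2},\qquad\xi''(t)=\frac{2\theta f^3}{\pi^3\sin\theta}.\tag{7}$$

Thus $t\xi''(t)/\xi'(t)=-2\theta\cot\theta$. This ratio is strictly increasing, and equals one at the point $t_0$ that corresponds to $\theta_0$. Define

$$\kappa=\sqrt{t_0\xi'(t_0)}+\int_{t_0}^1\sqrt{\xi''(t)}\,dt.$$

Substituting (7), and using $f(\theta_0)=3\theta_0|\cos\theta_0|$, shows that $\sqrt8\,\kappa$ is the constant $c^*$ of (1).

The algorithm builds the direction $d$ from orthogonal increments. Before each increment, it estimates the gradient $W$ at the final matrix by completing the current matrix at random. It then moves in the direction that responds most strongly to the new part of this estimate. We count real arithmetic operations and Gaussian samples at unit cost.

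**Algorithm: FINDDIRECTION**

**Input:**

(a) The rewards $M(a,b)$.

(b) Numbers $0=\tau_0<\tau_1<\dots<\tau_N=1$, with $N\le k$ and $\Delta_j=\tau_j-\tau_{j-1}$, and a sample size $\ell$.

**Steps:**

(a) Set $B_0=0$.

(b) For $j=1,\dots,N$, do the following.

- (b-i) Let $\overline W_{j-1}$ be the average of $W(B_{j-1}+\sqrt{1-\tau_{j-1}}\,Z)$ over $\ell$ freshly sampled Gaussian matrices $Z$.
- (b-ii) Let $U_j$ be the normalized component of $\overline W_{j-1}$ orthogonal to $U_1,\dots,U_{j-1}$. If this component is zero, use any unit matrix orthogonal to them.
- (b-iii) Project $\sum_{a,b}U_j(a,b)M(a,b)$ onto the orthogonal complement of $d_1,\dots,d_{j-1}$. Call the result $g_j$, and set $d_j=g_j/\|g_j\|$.
- (b-iv) Obtain $Z_j$ from $M_{d_j}$ by replacing its coordinates along $U_1,\dots,U_j$ with fresh $N(0,1)$ variables. Set $B_j=B_{j-1}+\sqrt{\Delta_j}\,Z_j$.

(c) Return $d=\sum_j\sqrt{\Delta_j}\,d_j$ and an optimal mixed action $q$ of $M_d$.

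**Theorem 2.5.** *Suppose that $m/n\to1$, $k\to\infty$ and $k=o(n)$. For every $\varepsilon>0$ there are parameters, depending only on $\varepsilon$, for which FINDDIRECTION returns a unit vector with $Y_d\ge(\kappa-\varepsilon)\sqrt k$ w.h.p. The algorithm solves $N\ell+1$ matrix games of size $m\times n$, and uses $O_\varepsilon(kmn)$ further operations.*

**Proof.** The operation count is immediate. For the analysis, regard $M$ as a Gaussian element of $\mathbb R^k\otimes\mathbb R^{m\times n}$. Iteration $j$ uses only its projections onto

$$\{d_1,\dots,d_{j-1}\}^\perp\otimes U_j\qquad\text{and then}\qquad d_j\otimes\{U_1,\dots,U_j\}^\perp.$$

Each of these subspaces is determined by the past and is orthogonal to all earlier ones. Each projection is therefore standard Gaussian in its subspace, given the past. It follows that $\|g_j\|=\sqrt k+O_P(1)$. It also follows that the $Z_j$, together with all matrices sampled in Step (b-i), are independent and Gaussian.

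For $i\le j$ we have $\langle M_{d_j},U_i\rangle=d_j^\top g_i$. This is zero for $i<j$ and equals $\|g_j\|$ for $i=j$. Hence

$$M_d=B_N+H,\qquad\Big\|H-\sqrt k\sum_j\sqrt{\Delta_j}\,U_j\Big\|=O_P(1),$$

where $B_N$ is Gaussian. If $q_0$ is optimal for $B_N$ and $p'$ is optimal for $B_N+H$, then

$$\operatorname{val}(B_N+H)\ge p'^\top(B_N+H)q_0\ge\operatorname{val}(B_N)+p'^\top Hq_0.$$

Since $\|H\|=O_P(\sqrt k)$ and $k=o(n)$, Lemma 2.2 allows us to replace $p'$ by the optimal mixed action of $B_N$. As $V(B_N)=\mu+O_P(1)$, we get

$$\frac{Y_d}{\sqrt k}\ge\sum_j\sqrt{\Delta_j}\,\langle W(B_N),U_j\rangle-o_P(1).\tag{8}$$

Put $\overline W_N=W(B_N)$. Two distinct matrices used in forming $\overline W_i$ and $\overline W_j$ have correlation $\tau_{\min(i,j)}$. By Theorem 2.3, the Gram matrix of $\overline W_0,\dots,\overline W_N$ converges in probability to the matrix with entries $\xi'(\tau_{\min(i,j)})$, plus diagonal terms of size at most $1/\ell$.

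Without those diagonal terms, the limit is the Gram matrix of the partial sums of orthogonal vectors with squared lengths $\xi'(\tau_i)-\xi'(\tau_{i-1})>0$, where we set $\xi'(\tau_{-1})=0$. Gram–Schmidt orthogonalization is continuous at a nonsingular Gram matrix. As $n\to\infty$ and then $\ell\to\infty$, the right-hand side of (8) therefore tends to

$$\sum_{j=1}^N\sqrt{\Delta_j\,\big(\xi'(\tau_{j-1})-\xi'(\tau_{j-2})\big)}.\tag{9}$$

It remains to choose the $\tau_j$. Let $\lambda=\xi'(t_0)/t_0$, and begin with $\tau_j=\xi'(\tau_{j-1})/\lambda$ for $j\le J$. The function $\xi'$ is strictly increasing, and $\xi'(t)/t$ is strictly decreasing on $(0,t_0]$. Hence this sequence increases to $t_0$. Each of the first $J$ terms of (9) equals $\sqrt\lambda\,\Delta_j$, so their sum tends to $\sqrt\lambda\,t_0=\sqrt{t_0\xi'(t_0)}$ as $J\to\infty$.

Divide $[\tau_J,1]$ into equal intervals. Apart from the first, the remaining terms of (9) are at least $\Delta_j\sqrt{\xi''(\tau_{j-2})}$, because $\xi''$ is increasing. As the intervals shrink, the sum of these lower bounds tends to $\int_{\tau_J}^1\sqrt{\xi''}$. Thus (9) can be made larger than $\kappa-\varepsilon/2$. $\square$

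### 2.6. The threshold

We now show that, to leading order, no direction does better than the one found by the algorithm. We need the following ground state formula. The linear term of the covariance plays the role of the external field in the cited papers.

**Theorem 2.6** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). *Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $X^\zeta$ be the centered Gaussian process on the unit sphere of $\mathbb R^k$ with covariance $\zeta(d^\top d')$. Then*

$$\lim_{k\to\infty}\frac{\mathbf E\max X^\zeta}{\sqrt k}=\inf_L\ \frac12\Big[\zeta'(0)L(0)+\int_0^1\Big(\zeta''L+\frac1L\Big)dt\Big],\tag{10}$$

*where $L$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.*

**Lemma 2.4.** *We have $\limsup_{k\to\infty}k^{-1/2}\,\mathbf E\max_dX_d\le\kappa$.*

**Proof.** Let $L(t)=\xi''(\max\{t,t_0\})^{-1/2}$, with $L(1)=0$. This function is continuous and nonincreasing. To show that it is concave, it suffices to consider $[t_0,1)$.

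Put $y=f/(\theta\sin\theta)=1/\theta-\cot\theta$. From (7), $d\ln L/d\theta=-(y+3/y)/2$, and $-dL/dt$ is a positive constant times $(y^2+3)/(\sqrt y\sin\theta)$. The logarithmic derivative of this expression with respect to $\theta$ is

$$\frac{3(y^2-1)}{2y(y^2+3)}\,y'-\cot\theta,\qquad\text{where}\quad y'=\frac1{\sin^2\theta}-\frac1{\theta^2}=1+y^2-\frac{2y}\theta>0.\tag{11}$$

Since $\theta_0<1.85$, on $[\theta_0,\pi)$ we have $-\cot\theta\ge1/(2\theta_0)>0.27$ and $y\ge3/(2\theta_0)>0.8$. If $y\ge1$, then (11) is positive. If $0.8<y<1$, then $y'\le2-2/\pi<1.37$, and the fraction in (11) exceeds $-0.19$. Since $0.19\cdot1.37<0.27$, (11) is again positive. Thus $L$ is concave.

Now let $\zeta$ be a truncation of the power series of $\xi$. We can write $X$ as the sum of $X^\zeta$ and an independent remainder. By the Sudakov–Fernique inequality, the expected maximum of the remainder is at most $\sqrt{k(\xi'(1)-\zeta'(1))}$.

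Use $L+\delta$ in (10), and bound $\zeta''$ by $\xi''$. Letting $\delta\to0$ and the degree of $\zeta$ tend to infinity, we bound the upper limit by

$$\frac12\Big[\xi'(t_0)L(t_0)+\frac{t_0}{L(t_0)}\Big]+\int_{t_0}^1\sqrt{\xi''(t)}\,dt.$$

This equals $\kappa$, because $L(t_0)^2=t_0/\xi'(t_0)$. $\square$

**Theorem 2.7.** *Consider a Gaussian game with simultaneous actions, with $k\to\infty$ and $k=o(n)$. Fix $\varepsilon>0$.*

(a) *If $m\ge n+(c^*+\varepsilon)\sqrt{nk}$, then $\{0\}$ is approachable w.h.p.*

(b) *If $m\le n+(c^*-\varepsilon)\sqrt{nk}$, then $\{0\}$ is excludable w.h.p. Moreover, a randomized algorithm finds w.h.p. a pair $(d,q)$ with $M_dq>0$ componentwise. It solves $O_\varepsilon(1)$ linear programs with $O(n)$ variables and constraints, and uses $O_\varepsilon(kn^2)$ further operations.*

(c) *Let $R$ be the radius of the smallest approachable ball centered at the origin. If $(m-n)/\sqrt{nk}\to c\in\mathbb R$, then $nR/\sqrt k\to\pi(c^*-c)_+/\sqrt8$ in probability.*

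**Proof.** Suppose that $(m-n)/\sqrt{nk}\to c$. Theorem 2.4, Lemma 2.4 and Gaussian concentration give $\max_dY_d\le(\kappa+o_P(1))\sqrt k$. Theorem 2.5 gives the reverse inequality. By (5),

$$k^{-1/2}\max_{\|d\|=1}V(M_d)\to(c^*-c)/\sqrt8$$

in probability. Theorem 2.1 shows that $R=(\max_{\|d\|=1}\operatorname{val}(M_d))_+$, which proves (c). Taking $c=c^*+\varepsilon$ and using monotonicity in $m$ proves (a).

For (b), give $P_1$ additional actions with freshly sampled Gaussian rewards, until $m=\lfloor n+(c^*-\varepsilon)\sqrt{nk}\rfloor$. Run FINDDIRECTION with accuracy $\varepsilon/4$. By Theorem 2.5 and (5), w.h.p. its output satisfies $M_dq>0$. These inequalities include those of the original game. $\square$

Two questions remain open. We do not determine the threshold when $k$ is proportional to $n$. Also, part (a) is a probabilistic statement, and it does not provide an efficiently checkable certificate that a particular game is approachable.

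## 3. Stackelberg variants

We keep the Gaussian rewards and the target $\{0\}$, but now one player moves after seeing the action of the other. The standing assumptions of Section 2 on $m$ and $k$ are dropped.

### 3.1. The decision maker moves first

In this variant, $\{0\}$ is excludable if some $d$ satisfies $\max_bd^\top M(a,b)>0$ for every $a$, and is approachable otherwise (Mannor and Tsitsiklis, 2009, Theorem 3.1). Approachability therefore means that the cones

$$C_a=\{d:d^\top M(a,b)\le0\text{ for all }b\}$$

cover the unit sphere. We use first and second moment arguments of the kind familiar from random coverings (see Janson, 1986).

**Theorem 3.1.** *Suppose that $P_1$ leads in a Gaussian game, with $n\to\infty$, $k\ge2$ and $\ln k=o(n)$. Fix $\varepsilon\in(0,1)$. Then $\{0\}$ is approachable w.h.p. if $m\ge(1+\varepsilon)(k-1)2^n\ln n$, and excludable w.h.p. if $m\le(1-\varepsilon)(k-1)2^n\ln n$.*

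**Proof.** Write $m2^{-n}=\lambda=\gamma(k-1)$.

Suppose first that $\gamma\ge(1+\varepsilon)\ln n$. If $\{0\}$ is excludable, let $d^*$ maximize the first coordinate over the unit vectors with $\max_bd^\top M(a,b)\ge0$ for all $a$. Let $T$ be the set of actions for which equality holds at $d^*$. For each $a\in T$, choose $b_a$ with $d^{*\top}M(a,b_a)=0$. Almost surely, $|T|\le k-1$.

The point $d^*$ locally maximizes the first coordinate on the unit sphere of the subspace orthogonal to the vectors $M(a,b_a)$. Up to sign, it is therefore the normalized projection of the first coordinate vector onto that subspace. This projection is almost surely nonzero, and it is independent of all other rewards. A union bound over $T$, the $b_a$ and the sign bounds the probability of excludability by

$$2\sum_{j<k}\binom mj\big(n2^{1-n}\big)^j(1-2^{-n})^{m-j}\le2e^{-\lambda}\sum_{j<k}\frac{(4n\lambda)^j}{j!}\le2\big(4en\gamma e^{-\gamma}\big)^{k-1}.$$

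This tends to zero.

Suppose next that $\gamma\le(1-\varepsilon)\ln n$. Let $A$ be the normalized area of the uncovered part of the sphere, so that $\mathbf EA=(1-2^{-n})^m$. Two points at angle $\theta$ both belong to $C_a$ with probability $2^{-n}(1-\theta/\pi)^n$. Hence

$$\frac{\mathbf EA^2}{(\mathbf EA)^2}-1\le\mathbf E\big[\exp(\lambda'e^{-n\theta/\pi})-1\big],\qquad\lambda'=\frac\lambda{(1-2^{-n})^2},\tag{12}$$

where $\theta$ is the angle between two independent uniform unit vectors. For large $n$, we have $\lambda'\le(1-\varepsilon/2)(k-1)\ln n$. Also, $\mathbf P(\theta\le r)\le r^{k-1}$ for $r\le1$. We split the expectation in (12) into three ranges.

(i) The range $\theta\le n^{-1+\varepsilon/4}$ contributes at most $n^{-\varepsilon(k-1)/4}$.

(ii) The range $n^{-1+\varepsilon/4}<\theta\le1/2$ contributes at most $2^{-(k-1)}(e^{(k-1)\delta_n}-1)$, where $\delta_n=e^{-n^{\varepsilon/4}/\pi}\ln n$. This tends to zero uniformly in $k$.

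(iii) In the range $\theta>1/2$, the exponent is at most $ke^{-n/(2\pi)}\ln n$, which tends to zero.

By Chebyshev's inequality, $A>0$ w.h.p., and then $\{0\}$ is excludable. $\square$

### 3.2. The adversary moves first

When $P_2$ leads, $\{0\}$ is approachable if and only if, for every $b$, the origin lies in the convex hull of $M(1,b),\dots,M(m,b)$ (Mannor and Tsitsiklis, 2009, Section 3.4). These $n$ events are independent. By Wendel (1962), each has probability $\mathbf P(\mathrm{Bin}(m-1,1/2)\ge k)$. The probability of approachability is therefore exactly

$$\mathbf P\big(\mathrm{Bin}(m-1,1/2)\ge k\big)^n.$$

If $\ln n=o(k)$, Chernoff's bound places the threshold at $m=(2+o(1))k$.
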